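# On optimal learning rates in the mean field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features of large interacting particle systems are functionals of the empirical measure, and kernel methods can learn them from snapshots. We determine how well any method can do this from $N$ noisy snapshots of $M$ particles in $[0,1]^d$, for functionals with $s\ge2$ bounded derivatives in the sense of Lions. The minimax error follows the finite-dimensional rate up to $M\approx\frac2d\log N/\log\log N$. From a constant multiple of this size on, including the mean field limit, it is of the exact order $(\log\log N/\log N)^{\kappa}$. Here $\kappa=s/2+s/d$ for even $s$, while for odd $s$ the exponent is smaller than this by $1/(4d+2)$. A Support Vector Machine with one fixed mean field kernel attains this rate without knowing $s$ or $M$. Finally, for $d\ge2$, uniform error bounds for $M$ particles transfer to the mean field level at the optimal cost $M^{-\kappa}$.

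## 1 Introduction

Large systems of interacting particles are commonly described by the distribution of their particles. A feature of such a system, like its response to a stimulus, then becomes a functional $F$ on a space of probability measures. If no model for $F$ is available, one can learn it from $N$ labelled snapshots of the $M$ particles.

Kernels for this task were introduced in [1]. Fiedler, Herty and Trimpe [2] proved that the corresponding Support Vector Machines (SVMs) and their regularized risks converge along subsequences as $M\to\infty$. These results are qualitative. In their conclusion, they ask for stronger approximation results, and whether learning rates can be carried from finite $M$ to the mean field level. We answer both questions for functionals with $s$ bounded derivatives in the sense of Lions. This is the usual smoothness scale of mean field analysis, and mean field dynamics with smooth coefficients preserve it [3, 4].

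Existing theory does not give these rates. Stone's rate [5] is $N^{-s/(2s+dM)}$, with constants depending on $M$, and it says nothing as $M\to\infty$. For Lipschitz functionals, covering arguments as in [6] give $(\log N)^{-1/d}$. In operator learning, lower bounds show that finite smoothness does not yield algebraic rates [7, 8], and sharp rates are known for Lipschitz maps on Hilbert spaces under product measures [9]. Algebraic rates in distribution regression rest on low-dimensional inputs [10] or on source conditions [11]. Transfer between system sizes has been studied through Lipschitz continuity [12], sampling [13] and source conditions [14].

With $N$ samples one can cover the space of measures at scale $(\log N)^{-1/d}$, so local Taylor expansion suggests the exponent $s/d$. The true exponent is considerably larger, and it depends on the parity of $s$:

$$
\kappa=\begin{cases}\dfrac s2+\dfrac sd, & s\text{ even},\\[2mm] \dfrac s2+\dfrac sd-\dfrac1{4d+2}, & s\text{ odd},\ s\ge3.\end{cases}\tag{1}
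$$

**Contributions** 1) We prove a sharp inequality that bounds a smooth functional by its values on $M$-particle states (Section 2). 2) We exhibit a mean field kernel whose reproducing kernel Hilbert space (RKHS) approximates smooth functionals at the best rate possible for any bounded kernel, and we determine the metric entropy of the class (Section 3). 3) Our main result, Theorem 4.2, gives the minimax error for all $M\le\infty$ and all large $N$. It is sharp up to constants outside a transition range of $M$, and up to powers of $\log\log N$ inside it (Section 4).

To the best of our knowledge, these are the first sharp learning rates for Lions-differentiable functionals beyond first order. All proofs are in the supplementary material.

## 2 Smooth functionals in the mean field limit

**Setup and preliminaries** Fix integers $d\ge1$ and $s\ge2$. Constants $c,C>0$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $s$ and $d$ unless stated otherwise. For $N\ge16$ we put
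$$m_N=\frac{\log N}{\log\log N}.$$

Let $X=[0,1]^d$, and let $\mathcal P=\mathcal P(X)$ be the set of Borel probability measures on $X$. For a signed measure $\rho$ of total mass zero, $\|\rho\|$ is the supremum of $\int\phi\,d\rho$ over 1-Lipschitz $\phi$. Thus $\|\mu-\nu\|$ is the Kantorovich–Rubinstein metric. For $\vec x\in X^M$ let $\hat\mu[\vec x]=\frac1M\sum_i\delta_{x_i}$. We write $\mathcal P_M$ for the set of these measures, and $\mathcal P_\infty=\mathcal P$. Positive weights are called *balanced* if any two differ by a factor of at most two.

The *linear derivative* of $F:\mathcal P\to\mathbb R$ is a continuous function $F^{(1)}$ on $\mathcal P\times X$ with
$$\frac{d}{dt}F(\mu+t\rho)=\int F^{(1)}(\mu+t\rho;y)\,d\rho(y)$$
along segments in $\mathcal P$. Iteration gives $F^{(j)}(\mu;y_1,\dots,y_j)$. A *derivative of order $r$* is an expression $\partial_{y_1}^{\alpha_1}\cdots\partial_{y_j}^{\alpha_j}F^{(j)}$ with nonzero multi-indices of total length $r$. These are the iterated Lions derivatives and their spatial derivatives, cf. [4, Section 2.1] and [15, Chapter 5].

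**Definition 2.1.** $\mathcal F_s$ is the set of all $F:\mathcal P\to[-1,1]$ whose derivatives of order at most $s$ exist, are jointly continuous and are bounded by one.

The upper bounds use two standard consequences. For $\rho_1,\dots,\rho_j$ of mass zero, set $D^jF(\mu)[\rho_1,\dots,\rho_j]=\int F^{(j)}(\mu;\cdot)\,d\rho_1\cdots d\rho_j$. Representing each $\rho_i$ by an optimal transport plan gives
$$|D^jF(\mu)[\rho_1,\dots,\rho_j]|\le C\|\rho_1\|\cdots\|\rho_j\|,\qquad j\le s.\tag2$$
Moreover, by the chain rule, $\vec x\mapsto F(\hat\mu[\vec x])$ is of class $C^s$, and
$$\Big|\frac{d^s}{dt^s}F(\hat\mu[\vec x+t\vec v])\Big|\le C\max_i|v_i|^s.\tag3$$

**From finitely many particles to the mean field** The uniform distribution has distance of order $M^{-1/d}$ from $\mathcal P_M$. Smooth functionals are determined by their values on $\mathcal P_M$ much more accurately than this suggests. Let $\bar\kappa=\min\{\kappa,s\}$, so that $\bar\kappa=\kappa$ for $d\ge2$ and $\bar\kappa=s$ for $d=1$.

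**Theorem 2.2.** 1) Let $a_1,\dots,a_m$ be balanced weights with sum one. Every $F\in\mathcal F_s$ satisfies
$$\sup_{\mu\in\mathcal P}|F(\mu)|\le C\sup_{\vec x\in X^m}\Big|F\Big(\sum_{l=1}^ma_l\delta_{x_l}\Big)\Big|+Cm^{-\bar\kappa}.$$
2) For every $M$, some $F\in\mathcal F_s$ vanishes on $\mathcal P_M$ and has $\|F\|_\infty\ge cM^{-\bar\kappa}$.

The closest earlier result is due to Chassagneux, Szpruch and Tse [4]. For independent particles they expand $\mathbb EF(\hat\mu)$ in powers of $1/M$, so that extrapolation gives the error $M^{-q}$ from $2q+1$ linear derivatives. We combine extrapolation with stratified sampling [16], here along a space-filling curve as in [17], and with the iterated bootstrap [18]. See also [19] for bias reduction for smooth functionals. A qualitative relative of the theorem is the absence of smooth bump functions on $\ell_1$, cf. [20].

Intuitively, (1) arises as follows. Sampling from $m$ strata moves $\mu$ by $m$ independent centered increments of norm $m^{-1-1/d}$. Each pair of derivatives gains the sum of their squares, which is $m^{-1-2/d}$. To use an unpaired derivative, we compare a second derivative with a difference quotient whose step is $T$ times the increment. This leaves an error $m^{-1/d}/T$. Since measures must stay nonnegative, such a step requires collecting the mass of $T$ strata first, at the cost $(T/m)^{1+1/d}$. The two errors balance at $T=m^{d/(2d+1)}$.

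## 3 Approximation rates for mean field kernels

For $j\ge0$ let $G_j=2^{-j}\mathbb Z^d\cap X$. The hat functions $\varphi_{j,z}(x)=\prod_{l=1}^d(1-2^j|x_l-z_l|)_+$, $z\in G_j$, form a partition of unity on $X$. With the histograms $p_{j,z}(\mu)=\int\varphi_{j,z}\,d\mu$, define
$$k(\mu,\nu)=\exp\Big(-\sum_{j\ge0}4^{-j}\sum_{z\in G_j}|p_{j,z}(\mu)-p_{j,z}(\nu)|\Big).\tag4$$
This is a soft-bin version of the exponentiated pyramid match kernel [21], or of the tree-Wasserstein kernel [22]. It is positive semidefinite because
$$k=e^{-8/3}\sum_{n\ge0}\frac{k_0^n}{n!},\qquad k_0(\mu,\nu)=2\sum_{j,z}4^{-j}\min\{p_{j,z}(\mu),p_{j,z}(\nu)\}.\tag5$$
The inner sum in (4) is at most $C2^j\|\mu-\nu\|$, so $k$ is Lipschitz continuous. Hence the kernels $k_M(\vec x,\vec x')=k(\hat\mu[\vec x],\hat\mu[\vec x'])$ satisfy the conditions of [2, Proposition 2.2], and their mean field limit is $k$. We write $H_k$ and $\|\cdot\|_k$ for the RKHS of $k$ and its norm.

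**Theorem 3.1.** Let $R\ge16$.

1) For every $F\in\mathcal F_s$ there is $f\in H_k$ with $\|f\|_k\le R$ and $\|f-F\|_\infty\le Cm_R^{-\kappa}$.

2) For every kernel $k'$ on $\mathcal P$ with $|k'|\le1$, some $F\in\mathcal F_s$ satisfies $\|f-F\|_\infty\ge cm_R^{-\kappa}$ whenever $\|f\|_{k'}\le R$.

3) As $\varepsilon\to0$, the covering numbers of $\mathcal F_s$ in the supremum norm satisfy
$$\log\log\mathcal N(\mathcal F_s,\varepsilon)\asymp\varepsilon^{-1/\kappa}\log(1/\varepsilon).$$

In [2, Proposition 3.1], approximants with norms bounded uniformly in $M$ are a hypothesis. The first item constructs them at the optimal rate. The third item is the mean field counterpart of the Kolmogorov–Tikhomirov theorem [23].

**Remark 3.2.** Consider the least squares loss with a regression function in $\mathcal F_s$. Taking $R=\lambda^{-1/4}$ bounds the approximation error functions of [2] by $A_2^{[M]}(\lambda)\le Cm_{1/\lambda}^{-2\kappa}$ for small $\lambda$. This holds for all $M$ and all input distributions, so the uniformity required in [2, Assumption 4.6] is automatic here.

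## 4 Support Vector Machines and minimax rates

**Statistical setup** Let $1\le M\le\infty$, and let $P$ be a distribution on $\mathcal P_M$. We observe
$$y_n=F(\mu_n)+\epsilon_n,\qquad n=1,\dots,N,$$
where $\mu_n\sim P$, the $\epsilon_n$ are standard normal, and all these variables are independent. The *minimax error* is
$$e(M,N)=\inf_{\hat f}\ \sup_P\ \sup_{F\in\mathcal F_s}\big(\mathbb E\|\hat f-F\|_{L^2(P)}^2\big)^{1/2},$$
with the infimum over all estimators. The *clipped SVM* minimizes
$$\frac1N\sum_{n=1}^N(y_n-f(\mu_n))^2+\lambda\|f\|_k^2$$
over $H_k$ and truncates the result to $[-1,1]$.

**Learning rates that are uniform in the number of particles** We start with a guarantee that holds before and in the mean field limit.

**Proposition 4.1.** Let $\hat f$ be the clipped SVM with kernel (4) and $\lambda=N^{-1/2}$. For all $M\le\infty$, all $P$ and all $F\in\mathcal F_s$,
$$\big(\mathbb E\|\hat f-F\|_{L^2(P)}^2\big)^{1/2}\le Cm_N^{-\kappa}.$$
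If the regression function is instead a measurable $F_M:X^M\to[-1,1]$, the bound holds for $\hat f-F_M$ with the additional term $C\sup_{\vec x}|F_M(\vec x)-F(\hat\mu[\vec x])|$.

The additional term tends to zero exactly when $F_M$ converges to $F$ in mean field in the sense of [2]. Note that neither the kernel nor $\lambda$ depends on $s$.

We now state the main result. Let $\vartheta=2/d$ for even $s$, and $\vartheta=2/d+1/d^2$ for odd $s$.

**Theorem 4.2.** Let $0<\delta<1/d$ and $N\ge N_0(s,d,\delta)$. The following holds with constants depending only on $s,d,\delta$.

1) If $1\le M\le(2/d-\delta)\,m_N$, then
$$e(M,N)\asymp M^{-s/d}N^{-s/(2s+dM)}.$$

2) If $(\vartheta+\delta)\,m_N\le M\le\infty$, then
$$e(M,N)\asymp\Big(\frac{\log\log N}{\log N}\Big)^{\kappa}.$$

3) For the remaining $M$, with $b=N^{1/(2s+dM)}$,
$$e(M,N)=(\log\log N)^{O(1)}\min\big\{M^{-s/d}b^{-s},\ M^{-s/d-(s-1)/2}b^{-1},\ M^{-\kappa}\big\}.$$

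The lower bounds hold even if $P$ is known, and the one in 2) holds even without noise.

In other words, the learning problem reaches its mean field difficulty already with a number of particles of order $\log N/\log\log N$. From there on, the SVM of Proposition 4.1 is minimax optimal for every $s\ge2$. The other upper bounds are attained by SVMs with kernels of finite rank. For even $s$ there is one transition, at $M\sim\frac2dm_N$, and the middle term in 3) is redundant. For odd $s$ that term gives an intermediate regime between $\frac2dm_N$ and $\vartheta m_N$.

**Learning the mean field functional from a finite system** So far, training and test inputs had the same size. Theorem 2.2 also allows us to train on $M$ particles and predict at every measure.

**Proposition 4.3.** Let $d\ge2$. Suppose that the learner chooses $\mu_1,\dots,\mu_N\in\mathcal P_M$, possibly adaptively, and observes the labels $y_n$. For all $M$ and all $N\ge N_0(s,d)$,
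$$\inf\ \sup_{F\in\mathcal F_s}\mathbb E\sup_{\mu\in\mathcal P}|\hat f(\mu)-F(\mu)|\asymp\min\{M,m_N\}^{-\kappa},$$
where the infimum is over all such learners.

## 5 Conclusion

We determined the optimal rates for approximating and learning smooth functionals in the mean field limit, and the cost of transferring guarantees from finitely many particles. For $d\ge2$, the exponent (1) governs all three problems.

The rates are logarithmic and refer to the least favorable input distribution. Theorem 4.2 shows that algebraic rates in the limit need assumptions beyond finite smoothness. We have not determined the powers of $\log\log N$ in the transition range, nor the exponent for noninteger $s$. It would also be interesting to know whether Gaussian kernels on mean embeddings attain the rate of Theorem 3.1.

## References

[1] C. Fiedler, M. Herty, M. Rom, C. Segala, S. Trimpe. Reproducing kernel Hilbert spaces in the mean field limit. *Kinet. Relat. Models* 16, 2023.

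[2] C. Fiedler, M. Herty, S. Trimpe. On kernel-based statistical learning in the mean field limit. *NeurIPS*, 2023. arXiv:2310.18074.

[3] R. Buckdahn, J. Li, S. Peng, C. Rainer. Mean-field stochastic differential equations and associated PDEs. *Ann. Probab.* 45, 2017.

[4] J.-F. Chassagneux, L. Szpruch, A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.* 32, 2022. arXiv:1901.02556.

[5] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[6] A. Meister. Optimal classification and nonparametric regression for functional data. *Bernoulli* 22, 2016.

[7] N. Kovachki, S. Lanthaler, H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.

[8] B. Adcock, G. Maier, R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

[9] Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

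[10] B. Póczos, A. Rinaldo, A. Singh, L. Wasserman. Distribution-free distribution regression. *AISTATS*, 2013.

[11] Z. Szabó, B. Sriperumbudur, B. Póczos, A. Gretton. Learning theory for distribution regression. *JMLR* 17, 2016.

[12] E. Levin, Y. Ma, M. Díaz, S. Villar. On transferring transferability: towards a theory for size generalization. arXiv:2505.23599.

[13] E. Levin, V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680.

[14] B. Tahmasebi, M. Weber. Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279.

[15] R. Carmona, F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I*. Springer, 2018.

[16] S. Haber. A modified Monte-Carlo quadrature. *Math. Comp.* 20, 1966.

[17] Z. He, A. B. Owen. Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B* 78, 2016.

[18] P. Hall, M. A. Martin. On bootstrap resampling and iteration. *Biometrika* 75, 1988.

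[19] V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[20] R. Bonic, J. Frampton. Smooth functions on Banach manifolds. *J. Math. Mech.* 15, 1966.

[21] K. Grauman, T. Darrell. The pyramid match kernel: efficient learning with sets of features. *JMLR* 8, 2007.

[22] T. Le, M. Yamada, K. Fukumizu, M. Cuturi. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019.

[23] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[24] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.

[25] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[26] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.* 4, 2021.

# Supplementary Material

## A Proofs

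The proofs rest on four lemmas, which are stated and proved in Section B independently of this section. The central ones are Lemma B.1 for the upper bounds and Lemma B.3 for the lower bounds.

### A.1 Proofs for Section 2

*Proof of Theorem 2.2.* In the first item we may assume $m\ge s$.

**Step 1** We stratify a given $\mu\in\mathcal P$. Divide the weights into $n=\lfloor m/s\rfloor$ groups with between $s$ and $2s$ members. Their total weights satisfy $w_i\asymp1/n$.

Let $\mathcal H:[0,1]\to X$ be surjective and $1/d$-Hölder, for example the Hilbert curve. It has a Borel right inverse, so $\mu$ is the image of a measure on $[0,1]$. Cutting that measure at its quantiles, and splitting atoms if necessary, gives $0=t_0\le\dots\le t_n=1$ and
$$\mu=\sum_iw_i\mu_i,\qquad\mu_i\in\mathcal P(X_i),\quad X_i=\mathcal H([t_{i-1},t_i]).$$
By Lemma B.1, it suffices to choose the index sets $J_i$ so that $\mathcal E\le Cn^{-\bar\kappa}$, in the notation of Section B.1.

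**Step 2** If $d=1$, then $\sum_ir_i\le C/n$. With $J_i=\{i\}$ we get $V\le Cn^{-2}$ and $U\le Cn^{-3}$, hence $\mathcal E\le Cn^{-s}$.

Let $d\ge2$. By concavity,
$$V\le Cn^{-2}\sum_i(t_i-t_{i-1})^{2/d}\le Cn^{-1-2/d},$$
which settles even $s$. For odd $s$, put
$$u_i=\frac1n+\max_{l<i\le l'}\frac{t_{l'}-t_l}{l'-l}.$$
By the discrete Hardy–Littlewood inequality, the maximum is at least $x$ for at most $2/x$ indices. So the $i$-th largest of the $u_l$ is at most $3/i$. Together with $u_i\ge1/n$, this gives $\sum_iu_i^\alpha\le C_\alpha n^{1-\alpha}$ for every real $\alpha<1$.

Let $J_i$ be an interval of $n_i=\lceil u_i^{-d/(2d+1)}\rceil\le n$ indices that contains $i$. Then $W_i\asymp n_i/n$, $L_i\le C(n_iu_i)^{1/d}$ and $r_i\le Cu_i^{1/d}/n$. Therefore
$$U\le\frac C{n^3}\sum_iu_i^{\frac3d-\frac{d+1}{2d+1}}+\frac{CV}n\sum_iu_i^{\frac1d+\frac d{2d+1}}\le Cn^{-1-\frac3d-\frac d{2d+1}},$$
since both exponents of $u_i$ are less than one. Thus $V^{q-1}U\le Cn^{-\kappa}$.

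**Step 3** For $d\ge2$, the second item follows from Lemma B.3 and (13) with $m=2M+1$ and $\varepsilon=1/2$.

For $d=1$, let $g$ be smooth with compact support in $\{(u,v):v>u^2\}$ and $g(\frac12,\frac12)=1$. Then
$$F(\mu)=cM^{-s}g\Big(M\int y\,d\mu,\ M\int y^2\,d\mu\Big)$$
lies in $\mathcal F_s$. It vanishes on $\mathcal P_M$ because $\sum x_i^2\le(\sum x_i)^2$. At $(1-\frac1{2M})\delta_0+\frac1{2M}\delta_1$ it equals $cM^{-s}$. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 3.1.* Let $m=2^{jd}$ be large. We construct $f$ with
$$\|f-F\|_\infty\le Cm^{-\kappa},\qquad\|f\|_k\le m^{Cm}.\tag6$$
The first item follows by taking the largest such $m$ with $m^{Cm}\le R$, and $f=0$ for bounded $R$.

**Step 1** We localize the coarse histogram. Put $J=\lceil\kappa d\rceil j$ and $\eta=m^{-2\kappa-2}$, and write $p_z=p_{j,z}(\mu)$. For $z\in G_j$ with $p_z>0$ let
$$\mu_z=\frac1{p_z}\sum_{y\in G_J}\varphi_{j,z}(y)\,p_{J,y}(\mu)\,\delta_y .$$
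This is a probability measure, since $\varphi_{j,z}=\sum_y\varphi_{j,z}(y)\varphi_{J,y}$. Moreover, $\sum_zp_z\mu_z=\sum_yp_{J,y}(\mu)\delta_y$ is within $C2^{-J}\le Cm^{-\kappa}$ of $\mu$.

For $a\in\{0,\eta,2\eta,\dots\}^{G_j}$ let
$$\chi_a(\mu)=\prod_{z\in G_j}\big(1-|p_z-a_z|/\eta\big)_+.$$
These functions sum to one, and at most $m^{Cm}$ of them are not identically zero. Fix one of the latter. Delete the entries $a_z<\sqrt\eta$ and normalize the others to a probability vector $\bar a$. If $\chi_a(\mu)>0$, then $\sum_z|\bar a_z-p_z|\le Cm\sqrt\eta$. Hence $\bar\mu=\sum_z\bar a_z\mu_z$ satisfies $\|\bar\mu-\mu\|\le Cm^{-\kappa}$.

**Step 2** Apply Lemmas B.2 and B.1 to $\bar\mu$, with $s$ equal weights in each stratum. We obtain $n\le Cm$ nodes $z_1,\dots,z_n$ with $a_{z_l}\ge\sqrt\eta$, and a function $\Psi_a$ on $X^n$ with $|\Psi_a|\le C$, such that
$$\Big|F(\mu)-\int\Psi_a\,d\mu_{z_1}\cdots d\mu_{z_n}\Big|\le Cm^{-\kappa}\qquad\text{if }\chi_a(\mu)>0.$$
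The nodes and $\Psi_a$ do not depend on $\mu$. Replacing each $1/p_{z_l}$ by $1/a_{z_l}$ multiplies the integral by $1+O(m\sqrt\eta)$ and turns it into
$$f_a(\mu)=\sum_{y\in G_J^n}\Psi_a(y)\prod_{l=1}^n\frac{\varphi_{j,z_l}(y_l)}{a_{z_l}}\,p_{J,y_l}(\mu).$$
So $f=\sum_a\chi_af_a$ satisfies the first bound in (6).

**Step 3** The RKHS of $\min\{u,v\}$ on $[0,1]$ consists of the absolutely continuous $g$ with $g(0)=0$ and finite norm $\|g'\|_{L^2}$. By (5) and the sum and product rules for kernels [24], Lipschitz functions $g_l$ with $g_l(0)=0$ satisfy
$$\Big\|\prod_{l=1}^ng_l\circ p_{j_l,z_l}\Big\|_k\le e^{4/3}\sqrt{n!}\,\prod_{l=1}^n2^{j_l}\operatorname{Lip}(g_l).$$
Write each factor $g$ of $\chi_a$ as $g(0)+(g-g(0))$ and expand. Then $f$ is a combination, with bounded coefficients, of at most $m^{Cm}$ such products. Each product has at most $Cm$ factors, with $2^{j_l}\operatorname{Lip}(g_l)\le m^C$. This proves (6).

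The products do not depend on $F$. Hence the approximants form a uniformly bounded subset of one space of dimension at most $m^{Cm}$. Covering it with $m\asymp\varepsilon^{-1/\kappa}$ gives the upper bound in the third item.

**Step 4** For large $m$, Lemma B.3 and (13) give $|\mathcal C|\ge m^{cm}$ functionals $F_{\vec x}$ of height $A\ge cm^{-\kappa}$ with disjoint supports. The sums $F_\sigma=\sum\sigma_{\vec x}F_{\vec x}$, $\sigma\in\{\pm1\}^{\mathcal C}$, lie in $\mathcal F_s$ and are $2A$-separated. This gives the lower bound in the third item.

Suppose that each $F_\sigma$ is within $A/2$ of some $f_\sigma$ with $\|f_\sigma\|_{k'}\le R$. Averaging over $\sigma$,
$$\tfrac12A|\mathcal C|\le\mathbb E_\sigma\Big\langle f_\sigma,\sum_{\vec x}\sigma_{\vec x}k'(\cdot,\mu_{\vec x})\Big\rangle_{k'}\le R\sqrt{|\mathcal C|}.$$
This fails for $m=\lceil Cm_R\rceil$ with $C$ large, which proves the second item. ∎

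### A.3 Proofs for Section 4

*Proof of Proposition 4.1.* We may assume that $N$ is large. Insert the function $f$ of Theorem 3.1 with $R=N^{1/8}$ into Lemma B.4. The squared error is at most $Cm_N^{-2\kappa}+2N^{-1/4}+20N^{-1/2}$. For the second claim, apply the lemma on $X^M$ to $k_M$ and $f\circ\hat\mu$, whose norm is at most $\|f\|_k$. ∎

*Proof of Theorem 4.2.* Constants may now depend on $\delta$.

**Step 1** In the second item, the upper bound is Proposition 4.1. For the lower bound let $m=\lceil(\vartheta+\delta/2)m_N\rceil\le M$. Choose $m$ balanced weights that are multiples of $1/M$, or equal weights if $M=\infty$. Use (13) with a constant $\varepsilon$ such that $(1-\varepsilon)(\vartheta+\delta/2)>\vartheta$. Since $m\log m\sim(\vartheta+\delta/2)\log N$, we get
$$|\mathcal C|\ge2N,\qquad A\ge cm_N^{-\kappa}.$$
Let $P$ be uniform on the measures $\mu_{\vec x}\in\mathcal P_M$, and let $F=\sum\sigma_{\vec x}F_{\vec x}$ with independent uniform signs. At least half of the $\mu_{\vec x}$ are not observed, and their signs are independent of the data. The mean squared error is therefore at least $A^2/2$.

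From now on $M\le(\vartheta+\delta)m_N$. Then $b=N^{1/(2s+dM)}\ge(\log N)^c$ is large.

**Step 2** We show $e(M,N)\le CM^{-s/d}b^{-s}$. Suppose that each $F\in\mathcal F_s$ is, uniformly on $\mathcal P_M$, within $\eta$ of a fixed $D$-dimensional space of bounded measurable functions. Regard this space as an RKHS. Lemma B.4 with $\lambda\to0$ gives
$$e(M,N)^2\le2\eta^2+20D/N.\tag7$$

Divide $X$ into $n^d$ equal cubes, where $n=\lfloor c_1M^{1/d}b\rfloor$. The *pattern* of $\mu\in\mathcal P_M$ lists the number of particles in each cube. Since $n^d\ge M$, the number of patterns is
$$\binom{n^d+M-1}{M}\le(2ec_1^d)^Mb^{dM}.$$
If we use at most $C^M$ functions per pattern and take $c_1$ small, then
$$D/N\le2^{-M}b^{-2s}.\tag8$$
Order the particles by cube, and lexicographically within each cube. For each pattern, use the polynomials of degree less than $s$ in the ordered positions. Their dimension is at most $(dM+1)^s\le C^M$. By (3), Taylor expansion gives $\eta\le Cn^{-s}$, and the claim follows from (7) and (8).

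**Step 3** For the remaining lower bounds, apply Lemma B.3 with $m=M$, equal weights, $\varepsilon=1/\log b$ and $h=c_2M^{-1/d}/b$. Since $b^{-\varepsilon}=1/e$, a small $c_2$ gives $|\mathcal C|\ge b^{dM}$. Also $A\le h^s\le b^{-s}$.

Take $P$ and $F=\sum\sigma_{\vec x}F_{\vec x}$ as in Step 1. If two sign vectors differ in one entry, the laws of the data have Kullback–Leibler divergence $2NA^2/|\mathcal C|\le2$. By Assouad's lemma [25, Theorem 2.12], every estimator then gets an expected fraction of at least $e^{-2}/4$ of the signs wrong, for some $\sigma$. Hence
$$e(M,N)\ge cA\ge c\min_{0\le r\le s}\frac{\varepsilon^rh^{s-r}}{\omega_r}.$$

In the range of the first item, $b\ge M^{1/2+c}$, so $\sqrt M\log b\le b$ for large $N$. As $\omega_r\le M^{r/d+r/2}$, the minimum is at least $ch^s$. This completes the first item.

In the range of the third item, $\log b\asymp\log\log N$. The numbers $h^{s-r}/\omega_r$ form a geometric sequence along even $r$ and another along odd $r$. Since $\omega_1^s\le\omega_s$, the term $r=1$ is at least the smaller of the terms $r=0$ and $r=s$. So the minimum is attained at some $r\in\{0,s-1,s\}$. These three terms are bounded below by constant multiples of the three terms in the theorem.

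**Step 4** In the third item, Step 2 and Proposition 4.1 give the first and last upper bounds. For even $s$ the middle term is a weighted geometric mean of these two. So let $s=2q+1$. In this range $M\asymp m_N$ and $b\le\log N\le CM\log M$.

Choose $m=2^{jd}\asymp M/\log M$. Fix a pattern from Step 2 and a reference point $\vec z$ in the corresponding product of cubes. Assign each label $l$ to a node of $G_j$ nearest to $z_l$. For $\vec x$ in the same product of cubes, let the measure at a node be uniform on the $x_l$ assigned to it. Lemma B.2 then stratifies $\hat\mu[\vec x]$.

Let $\psi_{\vec x}$ be the function in the proof of Lemma B.1. We resample labels, so all measures in that proof have the form $\sum_l\xi_l\delta_{x_l}$, and the law of the coefficients does not depend on $\vec x$. By (12) and the Hahn–Banach theorem, there are fixed linear functionals $\Lambda_1,\Lambda_2$, bounded in the supremum norm on $\Delta$, with
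$$F(\hat\mu[\vec x])=\sum_{l=0}^q\beta_l\psi_{\vec x}(t^{(l)})+\Lambda_1(\partial_v\psi_{\vec x})+\Lambda_2(\nabla^q\psi_{\vec x}).$$

Let $\mathcal S$ be the linear space of sums of functions that each depend on at most $Cm$ of the positions. The first term belongs to $\mathcal S$. The second is $O(m^{1-s-s/d})$ by (10). In the third, use (11) and replace $\vec x$ by $\vec z$ in the base point of $D^{2q}F$ only. By (2), this costs $CV^q/n$. The result is a sum of functions of at most $2q$ positions, so it belongs to $\mathcal S$. The total error is at most
$$Cm^{1-s-s/d}+CV^q/n\le(\log M)^CM^{-s/d-q}b^{-1}.$$

Finally, round each position to an $M^{-3s}$-net of its cube, which adds a smaller error. On the rounded configurations, $\mathcal S$ has dimension at most $2^MM^{Cm}\le C^M$. Now (7) and (8) give the middle upper bound. ∎

*Proof of Proposition 4.3.* Let $m=\min\{M,\lfloor cm_N\rfloor\}$, and fix $m$ balanced weights $a_l$ that are multiples of $1/M$ (equal weights if $M=\infty$). Let $Z\subset\mathcal P_M$ consist of the measures $\sum a_l\delta_{x_l}$ with all $x_l$ in an $m^{-\kappa}$-net of $X$. For small $c$ we have $|Z|\le N^{1/4}$.

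Query each point of $Z$ exactly $\lfloor N/|Z|\rfloor$ times. The averaged labels $\bar y$ satisfy $\mathbb E\max_Z|\bar y-F|\le CN^{-1/4}$. Choose $\hat f\in\mathcal F_s$ that minimizes $\max_Z|\hat f-\bar y|$ up to $1/N$. Since $(\hat f-F)/2\in\mathcal F_s$, Theorem 2.2 and (2) give
$$\|\hat f-F\|_\infty\le C\max_Z|\bar y-F|+C/N+Cm^{-\kappa}.$$

For the lower bound $cM^{-\kappa}$, note that the functionals $\pm F$ from the second item of Theorem 2.2 produce the same data. For the lower bound $cm_N^{-\kappa}$, take at least $2N$ functionals $F_{\vec x}$ of height $A\ge cm_N^{-\kappa}$ from (13). When the learner is run on $F=0$, it misses the support of some fixed $F_{\vec x}$ with probability at least $1/2$. On this event its runs on $F_{\vec x}$ and $-F_{\vec x}$ coincide. So one of the two has expected error at least $A/2$. ∎

## B Additional technical results

### B.1 An extrapolation formula

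A *stratification* of $\mu\in\mathcal P$ is a decomposition $\mu=\sum_{i=1}^nw_i\mu_i$, with $w_i>0$ and $\mu_i\in\mathcal P(X_i)$ for closed sets $X_i\subseteq X$, together with index sets $J_i\ni i$. We put
$$r_i=w_i\operatorname{diam}X_i,\qquad W_i=\sum_{l\in J_i}w_l,\qquad L_i=\operatorname{diam}\bigcup_{l\in J_i}X_l,$$
$$V=\sum_ir_i^2,\qquad U=\sum_i\Big(r_i^2W_iL_i+\frac{Vr_iw_i}{W_i}\Big).$$
Let $q=\lfloor s/2\rfloor$. Set $\mathcal E=V^q$ for even $s$ and $\mathcal E=V^{q-1}U$ for odd $s$. Since $r_i\le W_iL_i$, we have $\sum r_i^3\le U$ and $\sum r_i^s\le\mathcal E$.

Split each $w_i$ into balanced weights $a_{i1},\dots,a_{is_i}$, where $s\le s_i\le2s$. For points $y=(y_{il})$ and a tuple $\tau$ of maps $\tau_i$ from $\{1,\dots,s_i\}$ to itself, let
$$\nu_\tau(y)=\sum_{i,l}a_{il}\,\delta_{y_{i\tau_i(l)}}.$$

**Lemma B.1.** There are coefficients $c_\tau$, depending only on $s$ and the $a_{il}$, with $\sum_\tau|c_\tau|\le C$ and
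$$\Big|F(\mu)-\sum_\tau c_\tau\,\mathbb EF(\nu_\tau(Y))\Big|\le C\mathcal E\qquad\text{for all }F\in\mathcal F_s,$$
where the $Y_{il}\sim\mu_i$ are independent.

*Proof.* **Step 1** We construct two resampling laws for each stratum. Let $B$ be the Markov operator on $\mathcal P(X_i)$ that replaces $\nu$ by $\sum_l(a_{il}/w_i)\delta_{Y_l}$, with independent $Y_l\sim\nu$.

Call $\Phi(\nu)=\int\phi\,d\nu^{\otimes r}$, with $\phi$ continuous, a polynomial of degree at most $r$. Then $B\Phi=\lambda_r\Phi$ plus a polynomial of lower degree. Here $\lambda_r$ is the probability that $r$ independent indices, drawn with probabilities $a_{il}/w_i$, are distinct. So $\lambda_r\ge c$ for $r\le s$. Also, $B$ fixes polynomials of degree at most one. Hence $\prod_{r=1}^{s-1}(I-B/\lambda_r)$ annihilates all polynomials of degree less than $s$.

On these polynomials, therefore, $I=\sum_{r=1}^{s-1}b_rB^r$, where $\sum b_r=1$ and $\sum|b_r|\le\gamma$ for a constant $\gamma=\gamma(s)$. Separate the positive and negative coefficients, and add the same multiple of $B$ to both parts. This gives convex combinations $P^1,P^2$ of $B,\dots,B^{s-1}$ with
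$$(1+\gamma)P^1-\gamma P^2=I\quad\text{on polynomials of degree less than }s.\tag9$$
For $e\in\{1,2\}$, let $\pi_i^e$ be the law of $\rho_i=w_i(\tilde\mu_i-\mu_i)$ with $\tilde\mu_i\sim P^e(\mu_i,\cdot)$. Under both laws $\mathbb E\rho_i=0$ and $\|\rho_i\|\le r_i$.

**Step 2** Let $\Delta=\{t\in[0,\infty)^2:t_1+t_2\le1\}$. For $t\in\Delta$, let the $\rho_i$ be independent with laws $\delta_0+t_1(\pi_i^1-\delta_0)+t_2(\pi_i^2-\delta_0)$, and set
$$\psi(t)=\mathbb EF\Big(\mu+\sum_i\rho_i\Big).$$
This is a polynomial in $t$ with $\psi(0)=F(\mu)$.

Let $v=(1+\gamma,-\gamma)$. The derivative $\partial_v\psi$ is a sum over $i$, in which the law of $\rho_i$ is replaced by $(1+\gamma)\pi_i^1-\gamma\pi_i^2-\delta_0$. By (9), this signed measure annihilates the Taylor polynomial of degree $s-1$ in $\rho_i$. So (2) gives
$$|\partial_v\psi|\le C\sum_ir_i^s\le C\mathcal E\quad\text{on }\Delta.\tag{10}$$

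**Step 3** For a centered increment $\rho$, Taylor's formula reads
$$\mathbb E[H(\nu+\rho)-H(\nu)]=\mathbb E\int_0^1(1-u)D^2H(\nu+u\rho)[\rho,\rho]\,du.$$
Applying it $q$ times yields
$$\partial_{e_1}\cdots\partial_{e_q}\psi(t)=\sum_I\mathbb E\int_{[0,1]^q}D^{2q}F(\nu_I)[\rho_{i_1},\rho_{i_1},\dots,\rho_{i_q},\rho_{i_q}]\prod_j(1-u_j)\,du.\tag{11}$$
Here $I=(i_1,\dots,i_q)$ runs over tuples of distinct indices, $\rho_{i_j}\sim\pi_{i_j}^{e_j}$, and
$$\nu_I=\mu+\sum_ju_j\rho_{i_j}+\sum_{l\notin I}\rho_l\in\mathcal P.$$
Only the laws of the $\rho_l$ with $l\notin I$ depend on $t$.

We claim that $|\nabla^q\psi(t)-\nabla^q\psi(0)|\le C\mathcal E$ on $\Delta$. For even $s$ this is clear, because (2) bounds (11) by $CV^q$.

**Step 4** Let $s=2q+1$. Fix $I$, $u$ and $\rho_{i_1},\dots,\rho_{i_q}$, and write $i=i_q$. The functional
$$H=D^{2q-2}F(\cdot)[\rho_{i_1},\rho_{i_1},\dots,\rho_{i_{q-1}},\rho_{i_{q-1}}]$$
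satisfies $\|D^3H\|\le\Lambda:=C\prod_{j<q}r_{i_j}^2$. The integrand in (11) is $D^2H(\nu_I)[\rho_i,\rho_i]$.

We collect the mass of the strata $J_i$ in stratum $i$. That is, we put
$$\mu'=W_i\mu_i+\sum_{l\notin J_i}w_l\mu_l,\qquad Z=\sum_{l\notin I\cup J_i}\rho_l.$$
Then $\|\nu_I-\mu'-Z\|\le W_iL_i+\sum_{j<q}r_{i_j}$.

Let $\alpha=W_i/(2w_i)$. On the convex set $\{\nu\in\mathcal P:\nu\ge W_i\mu_i\}$, the second difference
$$K(\nu)=\alpha^{-2}\big(H(\nu+2\alpha\rho_i)-2H(\nu+\alpha\rho_i)+H(\nu)\big)$$
involves only probability measures. The bound on $D^3H$ implies
$$|K(\nu)-D^2H(\nu)[\rho_i,\rho_i]|\le\Lambda\alpha r_i^3\le\Lambda r_i^2W_iL_i,\qquad\|D^2K\|\le\frac{2\Lambda r_i}{\alpha}.$$
Add the independent centered summands of $Z$ to $\mu'$ one at a time. This stays in the domain of $K$, and Taylor's formula gives $|\mathbb EK(\mu'+Z)-K(\mu')|\le\Lambda Vr_i/\alpha$. Altogether,
$$\big|\mathbb ED^2H(\nu_I)[\rho_i,\rho_i]-K(\mu')\big|\le C\Lambda\Big(r_i^2W_iL_i+r_i^2\sum_{j<q}r_{i_j}+\frac{Vr_iw_i}{W_i}\Big).$$
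The number $K(\mu')$ does not depend on $t$. Summed over $I$, the right-hand side is at most $CV^{q-1}(U+\sum r_l^3)\le C\mathcal E$. This proves the claim.

**Step 5** The points $t^{(l)}=(l/q,1-l/q)$, $0\le l\le q$, and $v$ all lie on the line $t_1+t_2=1$. Lagrange interpolation gives constants $\beta_l$ with $\Pi(v)=\sum_l\beta_l\Pi(t^{(l)})$ for all polynomials $\Pi$ of degree at most $q$. Every $\psi\in C^q(\Delta)$ satisfies
$$\Big|\psi(0)-\sum_l\beta_l\psi(t^{(l)})\Big|\le C\sup_\Delta|\partial_v\psi|+C\sup_\Delta|\nabla^q\psi-\nabla^q\psi(0)|.\tag{12}$$
Indeed, let $\eta$ be the sum of the two suprema, and let $\Pi$ be the Taylor polynomial of degree $q$ at $0$. Then $\psi-\Pi$ and its gradient are $O(\eta)$ on $\Delta$. So $\partial_v\Pi=O(\eta)$ on $\Delta$. By equivalence of norms on polynomials of degree at most $q$, the same holds on the segment from $0$ to $v$. Thus $\Pi(v)=\psi(0)+O(\eta)$, and (12) follows.

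For our $\psi$, the right-hand side of (12) is at most $C\mathcal E$. At each $t^{(l)}$, every stratum is resampled at least once. The first resampling draws the $Y_{il}$, and later ones only select among these points. Hence $\psi(t^{(l)})$ is a convex combination of the numbers $\mathbb EF(\nu_\tau(Y))$, with coefficients that depend only on $s$ and the weights. ∎

The next lemma provides a stratification that is determined by a histogram.

**Lemma B.2.** Let $m=2^{jd}$ and $\mu=\sum_{z\in G_j}a_z\mu_z$, where $a$ is a probability vector and $\mu_z\in\mathcal P(\operatorname{supp}\varphi_{j,z})$. Then $\mu$ has a stratification with at most $Cm$ strata, each carrying one of the measures $\mu_z$, such that
$$w_i\le1/m,\qquad r_i\le Cw_im^{-1/d},\qquad V\le Cm^{-1-2/d},\qquad\mathcal E\le Cm^{-\kappa}.$$
The weights and the nodes of the strata depend only on $a$.

*Proof.* Let $T=m^{d/(2d+1)}$. Divide $G_j$ into at most $Cm/T$ groups of diameter at most $C(T/m)^{1/d}$. Lay out the masses $a_z$ as consecutive subintervals of $[0,1]$, group by group. Cut the interval of each group into the least number of equal *blocks* of length at most $T/m$. Cut each block into $\lceil T\rceil$ equal parts, and cut once more at the boundaries between nodes.

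There are at most $Cm$ resulting pieces. A piece of length $w_i>0$ inside the interval of $z$ is a stratum with measure $\mu_z$ and $X_i=\operatorname{supp}\varphi_{j,z}$. This gives the first three bounds.

Let $J_i$ consist of the strata in the same block as $i$. Then $W_i\le T/m$, $w_i/W_i\le1/T$ and $L_i\le C(T/m)^{1/d}$. Hence
$$U\le CV\big((T/m)^{1+1/d}+m^{-1/d}/T\big)\le CVm^{-\frac1d-\frac d{2d+1}},$$
and $\mathcal E\le Cm^{-\kappa}$ for both parities. ∎

### B.2 Smooth bump functionals

For an integer $m\ge1$, let $T=m^{d/(2d+1)}$ and
$$\omega_r=m^{r/d}\,m^{\lfloor r/2\rfloor}\,T^{\,r-2\lfloor r/2\rfloor}.$$
Since $1\le T^2\le m$, we have $1\le\omega_r\le m^{r/d+r/2}$ and $\omega_r\omega_{r'}\le\omega_{r+r'}$. Moreover, $\omega_s=m^\kappa$.

**Lemma B.3.** Let $a_1,\dots,a_m$ be balanced weights with sum one, $0<\varepsilon\le1/2$ and $0<h\le m^{-1/d}$. Write $\mu_{\vec x}=\sum a_i\delta_{x_i}$. There are a finite nonempty set $\mathcal C\subset X^m$ and functionals $F_{\vec x}\in\mathcal F_s$, $\vec x\in\mathcal C$, with pairwise disjoint closed supports, such that
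$$|\mathcal C|\ge\Big(\frac c{mh^d}\Big)^{(1-\varepsilon)m},\qquad F_{\vec x}(\mu_{\vec x})=A:=c\min_{0\le r\le s}\frac{\varepsilon^rh^{s-r}}{\omega_r}.$$
Each $F_{\vec x}$ vanishes on all measures supported on fewer than $m/2$ points.

We often take $h=m^{-(1+1/\vartheta)/d}$. Then $1/h=\omega_s^{1/s}$ for even $s$, and $1/h=\omega_1$ for odd $s$. In both cases $\omega_rh^{r-s}\le\omega_s$, so
$$|\mathcal C|\ge(cm^{1/\vartheta})^{(1-\varepsilon)m},\qquad A\ge c\,\varepsilon^sm^{-\kappa}.\tag{13}$$

*Proof.* **Step 1** We define the functionals. Choose $m$ cubes from the grid of side $\ell=1/\lceil m^{1/d}\rceil$, and let $K_i$ be their concentric subcubes of side $\ell/2$. Let $\theta_i:X\to[0,1]$ be smooth, supported in the interior of the $i$-th cube and equal to one on $K_i$, with $|\partial^\alpha\theta_i|\le C\ell^{-|\alpha|}$ for $|\alpha|\le s$. For $\vec x\in\prod K_i$ put
$$p_i=\int\theta_i\,d\mu,\qquad Q(\mu)=m\sum_i(p_i-a_i)^2,$$
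$$\phi_{\vec x}(y)=\sum_i\theta_i(y)\Big(\sqrt{1+|y-x_i|^2/h^2}-1\Big).$$

Next let $L=(T/m)^{1/d}\ge\ell$, and divide $X$ into cubes $B$ of side comparable to $L$. Choose smooth $\Theta_B:X\to[0,1]$ that equal one within maximum-norm distance $L$ of $B$, vanish beyond distance $2L$, and satisfy $|\partial^\alpha\Theta_B|\le CL^{-|\alpha|}$. Their supports have bounded overlap, and each $\theta_i$ is dominated by some $\Theta_B$. Moreover, $\int\Theta_B\,d\mu_{\vec x}\le C_1T/m$.

Fix a smooth $g:\mathbb R\to[0,1]$ with $g=1$ on $(-\infty,\frac12]$ and $g=0$ on $[1,\infty)$. Define
$$\chi(\mu)=\prod_Bg\Big(\frac m{2C_1T}\int\Theta_B\,d\mu\Big),\qquad F_{\vec x}(\mu)=A\,\chi(\mu)\,g\Big(\frac{16Q(\mu)}\varepsilon\Big)\,g\Big(\int\phi_{\vec x}\,d\mu\Big).$$
Then $F_{\vec x}(\mu_{\vec x})=A$.

**Step 2** We show $F_{\vec x}\in\mathcal F_s$. Write $[G]_r$ for the supremum of the absolute values of the derivatives of order $r$ of $G$, over $\mu\in\operatorname{supp}\chi$. Outside this set, all derivatives of $F_{\vec x}$ vanish.

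By the bounded overlap, a derivative of $\chi$ of order $r$ in $j\le r$ variables has at most $C$ nonzero terms. Each is at most $C(m/T)^jL^{-r}$. Since $T^{2+1/d}=m$, we have $m/(TL)=\omega_1$, and so
$$[\chi]_r\le C\omega_1^r\le C\omega_r.$$

The only nonzero linear derivatives of $Q$ are
$$Q^{(1)}=2m\sum_i(p_i-a_i)\theta_i,\qquad Q^{(2)}=2m\sum_i\theta_i\otimes\theta_i.$$
On $\operatorname{supp}\chi$ we have $m|p_i-a_i|\le CT$. Hence $[Q]_1\le CTm^{1/d}$, and $[Q]_r\le Cm^{1+r/d}$ for $r\ge2$. Thus $[Q]_r\le C\omega_r$ for $r\ge1$, and the chain rule gives
$$[g(16Q/\varepsilon)]_r\le C\varepsilon^{-r}\omega_r.$$

Finally, $h\le2\ell$ implies $|\partial^\alpha\phi_{\vec x}|\le Ch^{-|\alpha|}$ for $\alpha\ne0$. So the derivatives of order $r$ of the last factor are at most $Ch^{-r}$. By the product rule, $F_{\vec x}$ and its derivatives up to order $s$ are bounded by $CA\max_r\varepsilon^{-r}\omega_rh^{r-s}$. This is at most one if the constant in $A$ is small.

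**Step 3** We select $\mathcal C$. On the support of $F_{\vec x}$ we have $Q\le\varepsilon/16$. Since $a_i\ge1/(2m)$, at least $n=\lceil(1-\varepsilon)m\rceil\ge m/2$ indices satisfy $p_i\ge1/(4m)$. This proves the last assertion of the lemma.

If $\mu$ lies in the supports of both $F_{\vec x}$ and $F_{\vec x'}$, then
$$2\ge\int(\phi_{\vec x}+\phi_{\vec x'})\,d\mu\ge\sum_ip_i\Big(\frac{|x_i-x_i'|}h-2\Big).$$
Consequently, $\sum_{i\in I}|x_i-x_i'|\le16mh$ for some set $I$ of $n$ indices. Call $\vec x$ and $\vec x'$ *close* if this last condition holds.

The set $\{v\in(\mathbb R^d)^n:\sum|v_i|\le16mh\}$ has volume at most
$$e^{16m}\Big(\int_{\mathbb R^d}e^{-|v|/h}\,dv\Big)^n\le(Ch^d)^n,$$
and there are at most $2^m\le4^n$ sets $I$. So the points close to a given $\vec x$ occupy a fraction at most $(Cmh^d)^n$ of $\prod K_i$. Let $\mathcal C$ be a maximal set in which no two distinct points are close. It is finite and nonempty, and $|\mathcal C|\ge(Cmh^d)^{-n}$. This gives the stated bound. ∎

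### B.3 An oracle inequality

The following leave-one-out bound is of a well-known type, cf. [26]. We include the short proof.

**Lemma B.4.** Let $k$ be a bounded measurable kernel on any input space, and let the data be as in Section 4 with $|F|\le1$. For every $f\in H_k$, the clipped SVM satisfies
$$\mathbb E\|\hat f-F\|_{L^2(P)}^2\le2\|f-F\|_\infty^2+2\lambda\|f\|_k^2+\frac{20}N\min\Big\{\dim H_k,\frac{\sup|k|}\lambda\Big\}.$$

*Proof.* Take $N+1$ observations with Gram matrix $K$. Let $\tilde f$ minimize $\sum_n(y_n-g(\mu_n))^2+N\lambda\|g\|_k^2$. Its fitted values are $Sy$, where $S=K(K+N\lambda I)^{-1}$.

Let $f_n$ be the SVM trained without the $n$-th observation, and $\hat f_n$ its clipped version. If $y_n$ is replaced by $f_n(\mu_n)$, the minimizer of the full problem is $f_n$. Therefore
$$\tilde f(\mu_n)=(1-S_{nn})f_n(\mu_n)+S_{nn}y_n.$$
Since $|\hat f_n-F|\le\min\{|f_n-F|,2\}$ and $0\le S_{nn}\le1$, it follows that
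$$|\hat f_n-F|(\mu_n)\le|\tilde f-F|(\mu_n)+S_{nn}(|\epsilon_n|+2).$$
Conditionally on the inputs, the bias–variance decomposition and the minimizing property for noiseless labels give
$$\sum_n\mathbb E|\tilde f-F|^2(\mu_n)\le(N+1)\|f-F\|_\infty^2+N\lambda\|f\|_k^2+\operatorname{tr}S^2.$$
Furthermore, $\mathbb E(|\epsilon_n|+2)^2\le9$ and
$$\sum_nS_{nn}^2\le\operatorname{tr}S^2\le\operatorname{tr}S\le\min\Big\{\dim H_k,\frac{(N+1)\sup|k|}{N\lambda}\Big\}.$$
By exchangeability, each $\mathbb E|\hat f_n-F|^2(\mu_n)$ equals the left-hand side of the lemma. Squaring the pointwise bound and averaging over $n$ completes the proof. ∎
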